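\documentclass[10pt, letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[thm]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\hs}{\mathfrak{h}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}

\title[The dimension-free rate for quantum optimal transport]{The dimension-free linear rate for entropically regularised quantum optimal transport is doubly exponentially small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider entropically regularised quantum optimal transport with a cost whose oscillation is at most $\kappa$ times the regularisation parameter and with marginals of condition number at most $\chi$. We prove that the Sinkhorn algorithm and dual block gradient ascent with a suitable step size, started from constant potentials, converge at a linear rate independent of the dimension. As $\kappa\to\infty$, uniformly in $\chi$, the worst-case rate is
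\[
\exp\Big(-\big(\tfrac12+O(\tfrac1\kappa)\big)\sqrt{\kappa\chi/e}\;e^{\kappa/4}\Big).
\]
In contrast to the commutative case, it is doubly exponentially small, even for maximally mixed marginals. For these marginals we also find the sharp lower bound on the smallest eigenvalue of the optimal coupling, in which $e^{\kappa}$ takes the place of $e^{\kappa/4}$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Entropically regularised quantum optimal transport asks for the bipartite state of least free energy with two prescribed partial traces. Its dual is an unconstrained concave problem in two matrix variables. Maximising in each variable in turn gives the non-commutative Sinkhorn algorithm of \cite{FGP} and \cite{CGMP}. Randig and von Renesse \cite{RvR} replaced the maximisations by explicit gradient steps and proved linear convergence. They bound the curvature of the dual functional from below by the smallest eigenvalue of the current coupling. The resulting constant decays exponentially with the dimension, even for maximally mixed marginals.

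Let $\kappa$ be the oscillation of the cost divided by the regularisation parameter. In the commutative case, the Sinkhorn algorithm contracts by a factor $1-e^{-O(\kappa)}$ in every dimension \cite{FL,Car}. The proofs use order properties of the exponential which matrices do not have. Peyr\'e \cite[App.\ C.1]{Pey} points out that extending his analysis of Bregman projections to the quantum problem requires a lower spectral bound on the optimal coupling and a uniform bound on the dual iterates. For lattice systems with small local dimension, strong convexity of the log-partition function was studied in \cite{AAKS}, and a constant which is singly exponential in the inverse temperature is obtained in \cite{Vol}. Those results do not cover two sites of unbounded dimension.

We determine how far the estimates of \cite{RvR} can be improved for well-conditioned marginals. The dimension can be removed from the spectral bound, the concavity constant, the step size and the rate. The price is a doubly exponential dependence on $\kappa$, and examples on $O(\kappa)$ qubits show that it cannot be avoided. Our upper and lower bounds for the logarithm of the rate agree including the leading constant. For maximally mixed marginals this logarithm has order $\sqrt\kappa\,e^{\kappa/4}$, while the logarithm of the smallest eigenvalue of the normalised coupling can have order $\sqrt\kappa\,e^{\kappa}$. So the sharp rate cannot be reached through the smallest eigenvalue, and we estimate the maximal correlation of the coupling (in the sense of \cite{Bei}) instead.

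The mechanism is second order perturbation theory. A level whose potential lies $\omega$ below the others has weight about $e^{-\omega}$ in a commutative Gibbs state. Off-diagonal entries of the cost can give it a weight proportional to $\omega^{-2}$. The marginals then restrict $\omega$ only weakly, while the curvature can still be as small as $e^{-\omega}$.

The plan of bounding the iterates and then using strong concavity is that of \cite{Car} and \cite{RvR}. Our main external tools are the $\sin\Theta$ argument of Davis and Kahan \cite{DK} and Stahl's theorem \cite{Sta}. The passage from the Hessian at the maximiser to a global inequality is a self-concordance argument in the spirit of \cite{LC}.

\section{Setting and presentation of the results}

\subsection{Primal and dual problem}
Let $\rho,\sigma$ be positive definite density matrices on Hilbert spaces $\mathcal H_1,\mathcal H_2$ of dimensions $d_1,d_2$, with $d=d_1d_2\ge2$. Let $C$ be self-adjoint on $\mathcal H_1\otimes\mathcal H_2$ and let $\varepsilon>0$. The primal problem is to minimise $\tr(C\Gamma)+\varepsilon\tr(\Gamma\log\Gamma)$ over states with $\tr_2\Gamma=\rho$ and $\tr_1\Gamma=\sigma$. With $U\oplus V=U\otimes\id+\id\otimes V$, the dual problem is to maximise
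\[
\tr(U\rho)+\tr(V\sigma)-\varepsilon\tr\exp\Big(\frac{U\oplus V-C}{\varepsilon}\Big)+\varepsilon
\]
over self-adjoint $U,V$. At a maximiser, the exponential in this formula is the primal minimiser $\hat\Gamma$, see \cite[Thm.\ 2.1]{FGP} and \cite{CGMP}.

\subsection{Normalisation}
On each space, $\tau$ denotes the normalised trace, and $\tau_i=\tr_i/d_i$. We write $\|Y\|_p=\tau(|Y|^p)^{1/p}$ and $\|Y\|=\|Y\|_\infty$ for the operator norm. Further, $\osc=\lambda_{\max}-\lambda_{\min}$, spectral projections are written as $\ind(Y\ge a)$, and scalars stand for multiples of the identity.

Suppose that $c\le C\le c+\varepsilon\kappa$. Replace $C$, $U$, $V$ by
\[
(C-c)/\varepsilon,\qquad (U-c)/\varepsilon+\log d_1,\qquad V/\varepsilon+\log d_2,
\]
and put $r=d_1\rho$, $s=d_2\sigma$. From now on we use these variables and write
\[
K=U\oplus V,\qquad H=K-C,\qquad G=e^H,\qquad\Gamma=G/d .
\]
Up to the factor $\varepsilon$ and an additive constant, the dual functional is
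\[
D(K)=\tau\big((r\otimes s)K\big)-\tau(G)+1 .
\]
Let $r_\pm$ and $s_\pm$ be the largest and smallest eigenvalues of $r$ and $s$. We denote by $\cP(\kappa,\chi)$ the class of problems, in all finite dimensions, with
\[
0\le C\le\kappa,\qquad r_+\le\chi r_-,\qquad s_+\le\chi s_- .
\]
In this class $\chi^{-1}\le r,s\le\chi$. The case $\chi=1$ is that of maximally mixed marginals.

\subsection{Marginal errors and curvature}
The partial gradients of $D$ are
\[
E_1(K)=r-\tau_2G,\qquad E_2(K)=s-\tau_1G .
\]
Its Hessian is $-\hs_H$, where $\hs_H(Z)=\frac{d^2}{dt^2}\tau(e^{H+tZ})|_{t=0}$. On the space of tensor sums, $D$ is strictly concave and has compact superlevel sets \cite[Sec.\ 3]{RvR}. So it has a unique maximiser $\hat K$, characterised by $E_1=E_2=0$. A hat always refers to this point. The modulus of concavity at the maximiser is
\[
\gamma=\min\big\{\hs_{\hat H}(Z)\colon Z=A\oplus B\text{ self-adjoint},\ \|Z\|_2=1\big\}.
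\]
In the variables and the norm of \cite{RvR}, this modulus is $\gamma/(\varepsilon d)$.

\subsection{Description of the algorithms}
Unless stated otherwise, both algorithms start from $U_0=V_0=0$ in the normalised variables.

\begin{algorithm}[Block gradient ascent with step size $h$]\label{alg:bga}
For $n\ge0$, set
\[
U_{n+1}=U_n+hE_1(U_n\oplus V_n),\qquad V_{n+1}=V_n+hE_2(U_{n+1}\oplus V_n).
\]
\end{algorithm}

\begin{algorithm}[Sinkhorn algorithm]\label{alg:sink}
For $n\ge0$, let $U_{n+1}$ maximise $D(\,\cdot\oplus V_n)$ and let $V_{n+1}$ maximise $D(U_{n+1}\oplus\cdot\,)$.
\end{algorithm}

The method of \cite{RvR} is Algorithm \ref{alg:bga} with the step size $h_*=e^{-\beta}/d$, where $\beta\ge0$ solves
\begin{equation}\label{eq:beta}
e^\beta-\beta-1=\tau\big((r\otimes s)C\big)+\log d-D(K_0).
\end{equation}
By \cite[Lemma B.2]{RvR},
\begin{equation}\label{eq:hstar}
h_*\|G\|<1\qquad\text{whenever }D(K)\ge D(K_0).
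\end{equation}
Put $\ell=\kappa+\log\chi$. We call $h$ \emph{admissible} if $0<h\le e^{-14\ell}$ or $h=h_*$.

\subsection{Convergence theorems}
Define
\[
\Lambda=\tfrac12\sqrt{\kappa\chi/e}\;e^{\kappa/4},\qquad\Lambda_\pm=(1\pm4/\kappa)\Lambda,\qquad\Lambda_0=2\sqrt{\kappa/e}\;e^{\kappa}.
\]
Throughout the paper, $\chi\ge1$ is arbitrary and $\kappa\ge\kappa_0$, where $\kappa_0$ is a sufficiently large absolute constant.

\begin{thm}[Dimension-free convergence]\label{thm:upper}
For every problem in $\cP(\kappa,\chi)$ and every $n\ge0$, Algorithm \ref{alg:bga} with an admissible step size $h$ satisfies
\[
\tr|\Gamma_n-\hat\Gamma|\le5\ell\exp\big(-n\,h\,e^{-\Lambda_+}\big).
\]
Algorithm \ref{alg:sink} satisfies the same estimate without the factor $h$.
\end{thm}

\begin{thm}[Optimality of the rate]\label{thm:lower}
Consider Algorithm \ref{alg:bga}, either with a prescribed step size $h\in(0,1/\chi]$ or with the rule $h=h_*$. There is a problem in $\cP(\kappa,\chi)$ with $d_1=d_2\le e^\kappa$ for which
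\[
\limsup_{n\to\infty}-\frac1n\log\tr|\Gamma_n-\hat\Gamma|\le h\,e^{-\Lambda_-}.
\]
The same statement, without the factor $h$, holds for Algorithm \ref{alg:sink}.
\end{thm}

Hence the worst-case rate is $\exp(-(1+O(1/\kappa))\Lambda)$ for Algorithm \ref{alg:sink} and for Algorithm \ref{alg:bga} with $h=e^{-14\ell}$. For the method of \cite{RvR}, the dimension enters only through the factor $h_*$. Theorem \ref{thm:lower} concerns the asymptotic rate, which is the quantity in the convergence theorem of \cite{RvR}. It does not exclude reaching a moderate accuracy quickly. Its cost is an arbitrarily small perturbation, depending on the method, of an explicit one.

Both theorems rest on the following result.

\begin{thm}[Concavity of the dual functional]\label{thm:concave}
Every problem in $\cP(\kappa,\chi)$ has $\gamma\ge e^{-\Lambda_+}$, and some problem in $\cP(\kappa,\chi)$ has $\gamma\le e^{-\Lambda_-}$.
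\end{thm}

The estimate used in \cite{RvR} is $\gamma\ge\lambda_{\min}(\hat G)$. The next theorem shows how much it can give.

\begin{thm}[Smallest eigenvalue of the coupling]\label{thm:spec}
For maximally mixed marginals,
\[
(1-1/\kappa)\Lambda_0\le\sup_{\cP(\kappa,1)}\log\frac1{d\,\lambda_{\min}(\hat\Gamma)}\le(1+1/\kappa)\Lambda_0 .
\]
\end{thm}

For comparison, if all data are diagonal in a product basis, then $\hat G\ge e^{-2\kappa}r\otimes s$ and $\osc(\hat U-\log r)\le\kappa$. An operator version of the second estimate is stated in Section 3.1 of the arXiv version of \cite{FGP}. The examples of Section \ref{sec:examples} show that no such bound linear in $\kappa$ holds, and we do not use it.

\section{Proof of the estimates valid for all problems}

Fix a problem in $\cP(\kappa,\chi)$. Each statement about one tensor factor also holds for the other. Constants in $O(\cdot)$ are absolute. Since $\Lambda\ge e^{\ell/4}$ and $\kappa\le\ell$, each term $O(\ell)$ is at most $\Lambda/\kappa$ once $\kappa_0$ is large enough.

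\subsection{Spectral bounds}
Let $\xi\in\mathcal H_1$ be a unit vector. Apply Jensen's inequality $\langle\psi|e^H|\psi\rangle\ge e^{\langle\psi|H|\psi\rangle}$ to $\psi=\xi\otimes\zeta$ and average over an eigenbasis $\{\zeta\}$ of $V$. This gives, for all $U$ and $V$,
\begin{equation}\label{eq:jensen}
\langle\xi|\tau_2G|\xi\rangle\ge e^{\langle\xi|U|\xi\rangle-\kappa}\,\tau(e^V).
\end{equation}

\begin{lemma}[Spectral bounds]\label{lem:spec}
If $\tau_2G=r$, then
\begin{equation}\label{eq:top}
\|e^U\|\,\tau(e^V)\le e^\kappa r_+,\qquad\tau(e^U)\tau(e^V)\ge1,\qquad\|e^U\|\le e^\ell\tau(e^U).
\end{equation}
If in addition $\|e^V\|\le e^\ell\tau(e^V)$, then $0\le\lambda_{\max}(K)\le2\ell$ and
\[
\osc(U)\le3\ell+\tfrac12\chi^{3/2}\Lambda_0(1-e^{-\kappa})^{-1/2}.
\]
\end{lemma}

\begin{proof}
The first inequality in \eqref{eq:top} follows from \eqref{eq:jensen}. The second is $\tau(e^K)\ge\tau(G)=1$, and the third follows from these two. Under the additional assumption, $1\le\|e^K\|\le e^\ell\|e^U\|\tau(e^V)\le e^{2\ell}$. Hence $C^2\le\kappa C\le\kappa(2\ell-H)$, so
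\[
G^{1/2}C^2G^{1/2}\le\kappa\,e^H(2\ell-H)\le\kappa e^{2\ell-1}=\chi^2\Lambda_0^2/4 .
\]
Let $\xi$ be a unit eigenvector of $U$ for $\lambda_{\min}(U)$. Put $R=|\xi\rangle\langle\xi|\otimes\id$ and $a=-\lambda_{\min}(U)-\lambda_{\max}(V)$, so that $K\le-a$ on the range of $R$. If $a>\ell$, then Lemma \ref{lem:tail} with $b=\ell$ gives
\[
\frac1\chi\le\langle\xi|r|\xi\rangle\le\|RGR\|\le\frac{\chi^2\Lambda_0^2}{4(a-\ell)^2}+\frac{e^{-\kappa}}\chi .
\]
The claim follows because $\osc(U)=a+\lambda_{\max}(K)\le a+2\ell$.
\end{proof}

At the maximiser both marginals are correct, so the whole lemma applies to both potentials. In particular,
\begin{equation}\label{eq:crude}
D(\hat K)\le\lambda_{\max}(\hat K)\le2\ell,\qquad\|\hat K\|\le e^{2\ell},\qquad\osc(\hat H)\le e^{2\ell}.
\end{equation}
For $\chi=1$ we get
\[
-\lambda_{\min}(\hat H)\le\kappa+\osc(\hat U)+\osc(\hat V)\le7\kappa+\Lambda_0(1-e^{-\kappa})^{-1/2},
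\]
which proves the upper bound in Theorem \ref{thm:spec}.

\subsection{Concavity at the maximiser}
In this subsection we work at the maximiser and omit the hats. We choose the potentials so that $\tau(e^U)=\tau(e^V)$. By \eqref{eq:top}, this common value is at least $1$, and $U,V\le\ell$.

The operator norm of $G$ can be of order $e^{2\kappa}$. The exponent $\kappa/4$ comes from the following much smaller bound on a second moment.

\begin{lemma}[Second moment of the cost]\label{lem:moment}
One has $\tau(GCGC)\le(e^{\kappa-2}+\kappa^2)\,r_+s_+$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:stahl}, $f(t)=\tau(e^{2H+tC})$ equals $\int e^{tx}\,d\mu(x)$ for a positive measure $\mu$ on $[0,\kappa]$. On this interval $x^2\le4e^{x-2}$, and so
\[
x^2=x^2(1-e^{x-\kappa})+x^2e^{x-\kappa}\le4e^{-2}(e^x-e^{2x-\kappa})+\kappa^2e^{x-\kappa}.
\]
We integrate against $\mu$. By Lemma \ref{lem:hess}, $\tau(GCGC)\le f''(0)$. Moreover $f(2)=\tau(e^{2K})$, and $f(1)=\tau(e^{H+K})\le\tau(Ge^K)$ by the Golden--Thompson inequality. Thus
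\begin{equation}\label{eq:two}
\tau(GCGC)\le4e^{-2}\,\tau\big((G-e^{K-\kappa})e^K\big)+\kappa^2e^{-\kappa}\,\tau(Ge^K).
\end{equation}
By \eqref{eq:top}, the last trace satisfies $\tau(Ge^K)\le\|e^V\|\,\tau(re^U)\le e^\kappa r_+s_+$.

For the other trace, use eigenbases of $e^U$ and $e^V$, with eigenvalues $a_i$ and $b_j$. Let $\mathbb E$ denote the uniform average over indices, so that $\mathbb Ea_i=\mathbb Eb_j=:z$. By Jensen's inequality,
\[
g_{ij}:=\langle i,j|G|i,j\rangle-e^{-\kappa}a_ib_j\ge0 .
\]
The average of $g_{ij}$ over $j$ is at most $r_+-e^{-\kappa}za_i$. Since $x(r_+-e^{-\kappa}zx)\le e^\kappa r_+^2/(4z)$ for all real $x$, we obtain $\mathbb E[g_{ij}a_i^2]\le e^\kappa r_+^2/4$. Likewise $\mathbb E[g_{ij}b_j^2]\le e^\kappa s_+^2/4$. By the Cauchy--Schwarz inequality,
\[
\tau\big((G-e^{K-\kappa})e^K\big)=\mathbb E[g_{ij}a_ib_j]\le e^\kappa r_+s_+/4 .
\]
Inserting both bounds into \eqref{eq:two} proves the lemma.
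\end{proof}

The next proposition contains the first assertion of Theorem \ref{thm:concave}.

\begin{proposition}[Lower bound on the curvature]\label{prop:concave}
One has
\[
\gamma\ge\exp\big(-(1+2/\kappa)\Lambda-O(\ell)\big).
\]
\end{proposition}

\begin{proof}
We show that observables supported where the potentials are very negative cannot be almost perfectly correlated, and then that a direction of small curvature must be almost supported there. Put
\[
a=(1+1/\kappa)\Lambda+\ell/2,\qquad L=a+1+\Lambda/\kappa,\qquad\eta=\kappa^2/\Lambda,
\]
and note that $\eta\le1/16$. We use the norm $\|Y\|_G=\|YG^{1/2}\|_2$ and the projections
\begin{gather*}
P=\ind(U<-a),\qquad Q=\ind(V<-a),\qquad\Pi=\ind(H\ge-L),\\
P_0=\ind(U\ge-1),\qquad Q_0=\ind(V\ge-1).
\end{gather*}
From $1\le\tau(e^U)\le e^{-1}+e^\ell\tau(P_0)$ we get $\tau(P_0)\ge e^{-\ell}/2$, and likewise for $Q_0$.

\smallskip
\emph{Step 1: correlations on the range of $P\otimes Q$.}
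By Lemma \ref{lem:moment} and $4\Lambda^2=\kappa\chi e^{\kappa/2-1}$,
\[
\|G^{1/2}C^2G^{1/2}\|_2\le\kappa\,\tau(GCGC)^{1/2}\le4\Lambda^2\sqrt{1+\kappa^2e^{2-\kappa}}\,\sqrt{r_-s_-}.
\]
On the range of $P\otimes Q$ we have $K\le-2a$. Lemma \ref{lem:tail} with $p=2$ and $b=\ell$ gives
\[
\frac{\|(P\otimes Q)G(P\otimes Q)\|_2}{\sqrt{r_-s_-}}\le\frac{\sqrt{1+\kappa^2e^{2-\kappa}}}{(1+1/\kappa)^2}+e^{-\kappa}\le1-\frac1\kappa .
\]
Let $A'=PA'P$ and $B'=QB'Q$ be self-adjoint, and put $\alpha_1=\sqrt{r_-}\|A'\|_2$ and $\alpha_2=\sqrt{s_-}\|B'\|_2$. Then $|\tau(G(A'\otimes B'))|\le(1-1/\kappa)\alpha_1\alpha_2$, and therefore
\begin{equation}\label{eq:deep}
\|A'\otimes\id-\id\otimes B'\|_G^2\ge\alpha_1^2+\alpha_2^2-2\Big(1-\frac1\kappa\Big)\alpha_1\alpha_2\ge\frac{(\alpha_1+\alpha_2)^2}{2\kappa}.
\end{equation}

\smallskip
\emph{Step 2: two auxiliary inequalities.}
Let $R$ be one of $P^\perp\otimes Q_0$, $P_0\otimes Q^\perp$ and $P_0\otimes Q_0$. On its range $K\ge-a-1$, so $\|\Pi^\perp R\|\le\eta$ by Lemma \ref{lem:tail}. If $Z$ is self-adjoint and $Y^\dagger Y\le Z^2$, then splitting $YR=Y\Pi R+Y\Pi^\perp R$ gives
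\begin{equation}\label{eq:test}
\|YR\|_2\le\|Z\Pi\|_2+\eta\|Y\|_2 .
\end{equation}
Next, if $S$ is a projection with $\tau(Q_0S)\ge\tau(Q_0)/2$, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:median}
\tfrac12\tau(Q_0)^{1/2}\le\|Q_0SQ_0\|_2\le\|Q_0S\|_2\le\tau(Q_0)^{1/2}.
\end{equation}

\smallskip
\emph{Step 3: localisation.}
Let $Z$ be a self-adjoint tensor sum and put $\delta=e^{L/2}\|Z\|_G$. Since $\Pi\le e^LG$, we have $\|Z\Pi\|_2\le\delta$. Write
\[
Z=A\otimes\id-\id\otimes B+c
\]
with $c\in\mathbb R$, where $0$ is a median of $A$ in the state proportional to $P_0$ and a median of $B$ in the state proportional to $Q_0$. Then \eqref{eq:median} applies to $\ind(B\le0)$ and $\ind(B\ge0)$, and its analogue for $P_0$ applies to $\ind(A\le0)$ and $\ind(A\ge0)$.

If $c\ge0$, the operator $Y=c\,P_0\ind(A\ge0)\otimes Q_0\ind(B\le0)$ satisfies
\[
Y^\dagger Y\le c^2\,\ind(A\ge0)\otimes\ind(B\le0)\le Z^2 .
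\]
If $c<0$, we reverse the inequalities in both projections. In either case, \eqref{eq:test} with $R=P_0\otimes Q_0$ and \eqref{eq:median} give $|c|(\frac14-\eta)\sqrt{\tau(P_0)\tau(Q_0)}\le\delta$. Hence $|c|\le16e^\ell\delta$, and $Z_0=Z-c$ satisfies
\[
\|Z_0\Pi\|_2\le\delta_0,\qquad\|Z_0\|_G\le\delta_0,\qquad\text{where }\delta_0=17e^\ell\delta .
\]

Let $A_\pm$ be the positive and negative parts of $A$. Both $Y=A_+\otimes Q_0\ind(B\le0)$ and $Y=A_-\otimes Q_0\ind(B\ge0)$ satisfy $Y^\dagger Y\le Z_0^2$. So \eqref{eq:test}, applied to $Z_0$ and $R=P^\perp\otimes Q_0$, and \eqref{eq:median} give
\[
\|A_\pm P^\perp\|_2\le3e^{\ell/2}\delta_0+2\eta\|A\|_2 .
\]
For $A'=PAP$ it follows that $\|A-A'\|_2\le2\|AP^\perp\|_2\le12e^{\ell/2}\delta_0+8\eta\|A\|_2$. As $8\eta\le1/2$, this implies
\begin{equation}\label{eq:local}
\|A-A'\|_2\le24e^{\ell/2}\delta_0+16\eta\|A'\|_2 .
\end{equation}
The same holds for $B$ and $B'=QBQ$.

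\smallskip
\emph{Step 4: conclusion.}
By \eqref{eq:deep}, the triangle inequality and \eqref{eq:local},
\begin{align*}
\frac{\alpha_1+\alpha_2}{\sqrt{2\kappa}}&\le\|Z_0\|_G+\sqrt{r_+}\,\|A-A'\|_2+\sqrt{s_+}\,\|B-B'\|_2\\
&\le49e^\ell\delta_0+16\eta\sqrt\chi\,(\alpha_1+\alpha_2).
\end{align*}
The number $\eta\sqrt\chi=2\sqrt e\,\kappa^{3/2}e^{-\kappa/4}$ does not depend on $\chi$, and for $\kappa\ge\kappa_0$ the last term is at most half of the left-hand side. Hence $\|A'\|_2$ and $\|B'\|_2$ are at most $e^{O(\ell)}\delta$. Together with \eqref{eq:local} and the bound on $c$, this gives
\[
\|Z\|_2^2\le e^{O(\ell)}\delta^2=e^{L+O(\ell)}\,\tau(GZ^2).
\]
By Lemma \ref{lem:hess} and \eqref{eq:crude}, $\tau(GZ^2)\le(1+e^{2\ell})\hs_H(Z)$. Since $L=(1+2/\kappa)\Lambda+O(\ell)$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Let $K$ be an arbitrary tensor sum again. Put $\Delta(K)=D(\hat K)-D(K)$ and $t=\tau(G)$. Since $\hat G$ and $r\otimes s$ have the same partial traces,
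\begin{equation}\label{eq:gap}
\Delta(K)=\tr\big(\hat\Gamma(\log\hat\Gamma-\log(\Gamma/t))\big)+(t-1-\log t).
\end{equation}
Both summands are non-negative. We have $D(0)\ge0$. If $D(K)\ge0$, then \eqref{eq:crude} and \eqref{eq:gap} give
\begin{equation}\label{eq:mass}
\Delta(K)\le2\ell,\qquad t\le5\ell,\qquad\bar K:=\tau\big((r\otimes s)K\big)=D(K)+t-1\in[-1,7\ell].
\end{equation}

\begin{lemma}[Gain of a gradient step]\label{lem:gain}
Suppose that $h\le e^{-14\ell}$ and $K\le13\ell$, or that $h=h_*$ and $D(K)\ge D(K_0)$. Put $E=E_1(K)$ and $K^+=K+hE\otimes\id$. Then $h\|E\|\le1$,
\[
D(K^+)\ge D(K)+\tfrac h2\|E\|_2^2\qquad\text{and}\qquad\|E_2(K^+)-E_2(K)\|_2\le\|E\|_2 .
\]
\end{lemma}

\begin{proof}
In both cases $hr_+\le1$ and $h\|G\|\le1$, so $h\|E\|\le1$. By Lemma \ref{lem:hess}, the other two claims follow once $h\|G\|\le1$ holds on the whole segment from $K$ to $K^+$. In the first case, $\|G\|\le e^{13\ell+1}$ on the segment. In the second case, $D$ is non-decreasing along the segment as long as $h\|G\|\le1$. By \eqref{eq:hstar}, there is then no first point with $h\|G\|=1$.
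\end{proof}

\begin{lemma}[Bounds on the iterates]\label{lem:iter}
For Algorithm \ref{alg:bga} with an admissible step size and for Algorithm \ref{alg:sink}, every half-step is non-decreasing in $D$. All iterates $U_n\oplus V_n$ and $U_{n+1}\oplus V_n$ have norm at most $e^{9\ell}$.
\end{lemma}

\begin{proof}
After each half-step of Algorithm \ref{alg:sink}, one marginal is correct. The other potential satisfies the additional assumption of Lemma \ref{lem:spec}, either because it is $V_0=0$ or by \eqref{eq:top} for the previous half-step. So Lemma \ref{lem:spec} gives the claim.

For Algorithm \ref{alg:bga}, write $\tilde U=U-\tau(rU)$ and $\tilde V=V-\tau(sV)$, so that $K=\tilde U\oplus\tilde V+\bar K$. We show by induction over the half-steps that
\begin{equation}\label{eq:induct}
D(K)\ge D(0),\qquad-e^{8\ell}-\chi^2D(K)\le\tilde U,\tilde V\le3\ell .
\end{equation}
With \eqref{eq:mass} and $D\le2\ell$, this implies the norm bound. It holds for $K=0$. Assume it for $K$ and consider an update of $U$. Then $K\le13\ell$, so Lemma \ref{lem:gain} applies and $D$ does not decrease. The new centred potential is $\tilde U^+=\tilde U+h\tilde E$, where $\tilde E=E-\tau(rE)$ and $h\|\tilde E\|\le2$.

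For the upper bound, it suffices to show $\langle\xi|\tilde E|\xi\rangle\le0$ for unit vectors with $\langle\xi|\tilde U|\xi\rangle>3\ell-2$. We have $\tau(e^V)\ge\tau(se^V)/\chi\ge e^{\tau(sV)}/\chi$. So \eqref{eq:jensen} and \eqref{eq:mass} give
\[
\langle\xi|\tau_2G|\xi\rangle\ge e^{3\ell-2+\bar K-\ell}\ge e^{2\ell-3}.
\]
Since $-\tau(rE)\le\chi t$, we obtain $\langle\xi|\tilde E|\xi\rangle\le\chi(1+5\ell)-e^{2\ell-3}<0$.

For the lower bound, we may assume $\lambda_{\min}(\tilde U^+)\le-e^{8\ell}$. Let $\xi$ be a corresponding unit eigenvector. Write $H=K'-C'$ with
\[
K'=\tilde U^+\oplus\tilde V+\bar K,\qquad C'=C+h\tilde E\otimes\id .
\]
Then $\|C'\|\le\kappa+2$, and $K'\le-e^{8\ell}+10\ell$ on $\xi\otimes\mathcal H_2$. Lemma \ref{lem:tail} with $b=\ell$ yields
\[
\langle\xi|\tau_2G|\xi\rangle\le\frac{(\kappa+2)^2e^{13\ell}}{(e^{8\ell}-11\ell)^2}+e^{-\ell}\le\frac1{2\chi},
\]
so $\langle\xi|E|\xi\rangle\ge1/(2\chi)$. Also $\tau(rE)\le\sqrt\chi\|E\|_2\le1/(2\chi)+\chi^2\|E\|_2^2/2$. Therefore
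\[
\lambda_{\min}(\tilde U^+)\ge\lambda_{\min}(\tilde U)-\chi^2\tfrac h2\|E\|_2^2\ge\lambda_{\min}(\tilde U)-\chi^2\big(D(K^+)-D(K)\big).
\]
This proves \eqref{eq:induct} for $K^+$.
\end{proof}

\begin{proposition}[Marginal errors control the dual gap]\label{prop:PL}
If $\|K\|\le e^{9\ell}$, then
\[
\|E_1(K)\|_2^2+\|E_2(K)\|_2^2\ge\gamma'\Delta(K),\qquad\text{where }\gamma'=e^{-10\ell}\gamma .
\]
\end{proposition}

\begin{proof}
Let $Z=K-\hat K$, so that $2+\|Z\|\le e^{10\ell}$. By Theorem \ref{thm:stahl}, $f(y)=\tau(e^{\hat H+yZ})$ equals $\int e^{yx}d\mu(x)$ with $\mu\ge0$ supported in $[-\|Z\|,\|Z\|]$. Using $e^x-1-x\ge x^2/(2+|x|)$, we get
\[
\Delta(K)=f(1)-f(0)-f'(0)\ge e^{-10\ell}f''(0)\ge\gamma'\|Z\|_2^2 .
\]
Write $Z=A\oplus B$ with $\tau(B)=0$, so that $\|Z\|_2^2=\|A\|_2^2+\|B\|_2^2$. By concavity,
\[
\Delta(K)\le-\tau(E_1A)-\tau(E_2B)\le\big(\|E_1\|_2^2+\|E_2\|_2^2\big)^{1/2}\|Z\|_2 .
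\]
The two inequalities together give the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $K_n=U_n\oplus V_n$ and $K_n^+=U_{n+1}\oplus V_n$. For Algorithm \ref{alg:bga}, Lemmas \ref{lem:gain} and \ref{lem:iter} and Proposition \ref{prop:PL} give
\begin{align*}
\Delta(K_n)-\Delta(K_{n+1})&\ge\tfrac h2\big(\|E_1(K_n)\|_2^2+\|E_2(K_n^+)\|_2^2\big)\\
&\ge\tfrac h6\big(\|E_1(K_n)\|_2^2+\|E_2(K_n)\|_2^2\big)\ge\tfrac h6\gamma'\Delta(K_n).
\end{align*}
For Algorithm \ref{alg:sink}, we have $E_1(K_n^+)=0$ and $K_n^+\le2\ell$. Exact maximisation in $V$ gains at least as much as a gradient step of size $h=e^{-14\ell}$. Hence $\Delta(K_{n+1})\le(1-h\gamma'/2)\Delta(K_n^+)$.

In both cases $\Delta(K_n)\le2\ell e^{-nh\gamma'/6}$. Now use \eqref{eq:gap}, the quantum Pinsker inequality and $t-1-\log t\ge(t-1)^2/(2\max\{1,t\})$ to get
\[
\tr|\Gamma_n-\hat\Gamma|\le(1+\sqrt{5\ell})\sqrt{2\Delta(K_n)}\le5\ell\,e^{-nh\gamma'/12}.
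\]
By Proposition \ref{prop:concave}, $e^{-14\ell}\gamma'/12\ge e^{-\Lambda_+}$. This proves both assertions.
\end{proof}

\section{Examples and proof of optimality}\label{sec:examples}

\subsection{A problem with small curvature}\label{subsec:ex1}
Let $q=\lfloor e^{\kappa/2-1}\rfloor$, $J=\{1,\dots,q\}$ and $I=J\times J$. Let $\mathcal H_1=\mathcal H_2$ have an orthonormal basis indexed by the disjoint union of $I$ and $J$. Its dimension is $q^2+q\le e^\kappa$. From now on, $P$ is the projection onto the span of the basis vectors in $J$. For $i=(j,j')\in I$ put
\[
\psi_i=\sqrt{1-2/\kappa}\;|i,i\rangle+\sqrt{2/\kappa}\;|j,j'\rangle .
\]
These vectors are orthonormal, so the cost
\[
C=\kappa\Big(\id-\sum_{i\in I}|\psi_i\rangle\langle\psi_i|\Big)
\]
is $\kappa$ times a projection.

\begin{proposition}\label{prop:example}
There are marginals $r=s\in\operatorname{span}\{\id,P\}$ of condition number $\chi$, and numbers $\omega\ge(1-2/\kappa)\Lambda$ and $0<\theta\le2$, such that
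\[
\hat K=\kappa+\log\theta-\omega(P\oplus P).
\]
The direction $N=P\otimes\id-\id\otimes P$ satisfies $\hs_{\hat H}(N)=\theta e^{-\omega}\|N\|_2^2$.
\end{proposition}

\begin{proof}
For $\omega>0$ let $G_\omega=\exp(\kappa-\omega(P\oplus P)-C)$. This operator equals $1$ on the vectors $|i,i'\rangle$ with $i\ne i'$ in $I$. It equals $e^{-\omega}$ on $|i,j\rangle$ and $|j,i\rangle$ for $i\in I$, $j\in J$. On the plane spanned by $|i,i\rangle$ and $|j,j'\rangle$, where $i=(j,j')$, it equals $e^M$ with
\[
M=\begin{pmatrix}\kappa-2&\sqrt{2(\kappa-2)}\\ \sqrt{2(\kappa-2)}&2-2\omega\end{pmatrix}.
\]
Both partial traces of $|i,i\rangle\langle j,j'|$ vanish. So both partial traces of $G_\omega$ equal $w_IP^\perp+w_JP$, where
\[
w_I=q^2-1+qe^{-\omega}+(e^M)_{11},\qquad w_J=q^2e^{-\omega}+q\,(e^M)_{22}.
\]
Consider first
\[
\omega=\omega_0:=\tfrac12\sqrt{\chi q(\kappa-2)}-\kappa .
\]
For $\kappa\ge\kappa_0$ we have $\omega_0\ge(1-2/\kappa)\Lambda$ and $qe^{-\omega_0}\le1$. In the notation of Lemma \ref{lem:2x2}, $g+2b\le2\omega_0+2\kappa$ and $q^2\le e^{\kappa-2}\le e^\mu$. That lemma gives
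\[
\chi w_J\ge\chi q\,e^\mu\frac{2(\kappa-2)}{(2\omega_0+2\kappa)^2}=2e^\mu\ge w_I .
\]
As $\omega\to\infty$, $w_J$ tends to $0$ while $w_I\ge q^2$. Hence $w_I=\chi w_J$ for some $\omega\ge\omega_0$. Fix this $\omega$ and put
\[
\theta=\frac1{\tau(G_\omega)}\le\frac{(q^2+q)^2}{q^4}\le2,\qquad r=s=\theta\,\tau_2G_\omega .
\]
The stated $\hat K$ has $E_1=E_2=0$, so it is the maximiser. The operator $N$ is supported on the span of the vectors $|i,j\rangle$ and $|j,i\rangle$, where $\hat G=\theta e^{-\omega}$. This gives the value of $\hs_{\hat H}(N)$.
\end{proof}

Thus $\gamma\le2e^{-\omega}\le e^{-\Lambda_-}$, which completes the proof of Theorem \ref{thm:concave}. For $\chi=1$ the marginals of this example are exactly maximally mixed.

\subsection{Proof of Theorem \ref{thm:lower}}
We have to show that the iterates do not avoid the flat direction. Take the example of Subsection \ref{subsec:ex1} with $\kappa-1/\kappa$ in place of $\kappa$, and add $1/(2\kappa)$ to its cost. Then
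\[
\frac1{2\kappa}\le C\le\kappa-\frac1{2\kappa},\qquad\omega\ge(1-3/\kappa)\Lambda .
\]
The run with cost $C$ from a tensor sum $K_0$ produces the same $\Gamma_n$ as the run with cost $C-K_0$ from $0$. The two problems have the same $\hat\Gamma$ and, by \eqref{eq:beta}, the same $h_*$. The second problem lies in $\cP(\kappa,\chi)$ if $\|K_0\|\le1/(2\kappa)$. It therefore suffices to find, for the cost $C$, starting points arbitrarily close to $0$ for which the asserted bound holds.

Let $X=\operatorname{span}\{\id,P\otimes\id,\id\otimes P\}$, with the inner product $\langle Y,Z\rangle=\tau(YZ)$. For $K\in X$, the block structure in the proof of Proposition \ref{prop:example} shows that $E_1(K)$ and $E_2(K)$ lie in $\operatorname{span}\{\id,P\}$. In particular, a maximiser in one variable over this span is a maximiser over all self-adjoint operators. So both algorithms preserve $X$. Since the logarithm is Lipschitz near $\hat G$, it suffices to bound $\|K_n-\hat K\|$ from below.

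\begin{proof}[Proof for Algorithm \ref{alg:sink}]
Up to constants, write $U=uP$ and $V=vP$. The function $\Phi(u,v)=\log\tau(e^{uP\oplus vP-C})$ is real analytic and symmetric, and its Hessian is positive definite. Put $m=\tau(rP)$. Each half-step is given by the real analytic map $\phi$ defined by $\Phi_u(\phi(v),v)=m$, which has the fixed point $-\omega$. At this point,
\[
1+\phi'(-\omega)=\frac{\Phi_{uu}-\Phi_{uv}}{\Phi_{uu}}=\frac{\hs_{\hat H}(N)}{2\,\hs_{\hat H}(P\otimes\id-m)} .
\]
Both $m$ and $1-m$ are at least $1/(\chi(q+1))$. By Lemma \ref{lem:hess} and \eqref{eq:crude}, the denominator is at least $m(1-m)/(1+e^{2\ell})\ge e^{-O(\ell)}$. Hence
\[
0<1+\phi'(-\omega)\le e^{-\omega+O(\ell)} .
\]
In particular $\phi$ is not constant, so its fibres are countable. For all but countably many $v_0$, the sequence $v_{n+1}=\phi(\phi(v_n))$ therefore never equals $-\omega$. For small $v_0$ it converges to $-\omega$ by Theorem \ref{thm:upper}. Then
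\[
\lim_{n\to\infty}-\frac1n\log|v_n+\omega|=-2\log|\phi'(-\omega)|\le e^{-\omega+O(\ell)}\le e^{-\Lambda_-}.\qedhere
\]
\end{proof}

\begin{proof}[Proof for Algorithm \ref{alg:bga}]
Let $h$ be the prescribed step size, or the value of $h_*$ for $K_0=0$. In both cases $hr_+\le1$. Let $\pi_1$ and $\pi_2$ be the orthogonal projections of $X$ onto $\operatorname{span}\{\id,P\otimes\id\}$ and $\operatorname{span}\{\id,\id\otimes P\}$. One iteration is the real analytic map $T=T_2\circ T_1$ of $X$, where $T_i(K)=K+h\pi_i\nabla D(K)$ and derivatives are taken in $X$.

\smallskip
\emph{Step 1: a slow eigenvalue.}
Put $\mathsf H=-\nabla^2D(\hat K)$. The derivative of $T$ at $\hat K$ is
\[
\mathsf J=(1-h\pi_2\mathsf H)(1-h\pi_1\mathsf H)=1-h\mathsf W\mathsf H,\qquad\mathsf W=\pi_1+\pi_2-h\pi_2\mathsf H\pi_1 .
\]
By Lemma \ref{lem:hess}, $h\pi_i\mathsf H\pi_i\le hr_+\le1$. So the map $1-h\pi_i\mathsf H$ decreases $\langle Z,\mathsf HZ\rangle$ by at least $h\|\pi_i\mathsf HZ\|_2^2$. It follows that $\mathsf J$ is a strict contraction for this form, and its spectral radius $\varrho$ is less than $1$.

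We also have $\|h\pi_2\mathsf H\pi_1\|\le1$. Hence $\|\mathsf W\|\le3$ and
\[
\langle Z,\mathsf WZ\rangle\ge\tfrac12\big(\|\pi_1Z\|_2^2+\|\pi_2Z\|_2^2\big)\ge\tfrac12\|Z\|_2^2,
\]
so that $\langle Z,\mathsf W^{-1}Z\rangle\ge\|Z\|_2^2/18$. By Proposition \ref{prop:example}, $\lambda_{\min}(\mathsf H)\le2e^{-\omega}$. Computing in an eigenbasis of $\mathsf H$ gives
\[
\tr\big((1-\mathsf J)^{-1}\big)=h^{-1}\tr(\mathsf H^{-1}\mathsf W^{-1})\ge\frac{e^\omega}{36h}.
\]
As $\dim X=3$, some eigenvalue of $\mathsf J$ is within $108he^{-\omega}$ of $1$. Thus $-\log\varrho\le216he^{-\omega}\le he^{-\Lambda_-}$.

\smallskip
\emph{Step 2: a function which detects slow orbits.}
We use the classical construction of Koenigs. Let $\lambda$ be an eigenvalue of $\mathsf J$ with $|\lambda|=\varrho$. Let $\varphi_0\colon X\to\mathbb C$ be a non-zero real-linear map with $\varphi_0\circ\mathsf J=\lambda\varphi_0$, chosen real-valued if $\lambda$ is real. On the basin of attraction $\mathcal B$ of $\hat K$, which is open, define
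\[
\varphi(K)=\lim_{n\to\infty}\lambda^{-n}\varphi_0(T^nK-\hat K).
\]
To see that the limit exists, fix $\varrho<\varrho_1<\sqrt\varrho$. On a small complex neighbourhood of $\hat K$, $\|T^nK-\hat K\|$ is bounded by a constant times $\varrho_1^n\|K-\hat K\|$. Consecutive terms of the sequence thus differ by at most a constant times $(\varrho_1^2/\varrho)^n\|K-\hat K\|^2$. So $\varphi$ is analytic near $\hat K$ with $\varphi'(\hat K)=\varphi_0$. The identity
\begin{equation}\label{eq:koenigs}
\varphi=\lambda^{-n}\varphi\circ T^n
\end{equation}
shows that it is defined and real analytic on $\mathcal B$. If $\varphi(K_0)\ne0$, then $\|T^nK_0-\hat K\|\ge c\varrho^n$ for some $c>0$ and all large $n$. By Step 1, it remains to find such points $K_0$ near $0$.

\smallskip
\emph{Step 3: a prescribed step size.}
If $0\notin\mathcal B$, the orbit of $0$ stays away from $\hat K$ and the assertion is trivial. So let $0\in\mathcal B$. The analytic function $\det T'(K)$ tends to $1$ along $K=-y\id$ as $y\to\infty$, so it is non-zero almost everywhere. Hence preimages of null sets under $T$ are null. Since $\varphi\ne0$ almost everywhere near $\hat K$, \eqref{eq:koenigs} shows that $\varphi\ne0$ almost everywhere in $\mathcal B$.

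\smallskip
\emph{Step 4: the rule $h=h_*$.}
Here we must move $K_0$ without changing $h_*$. The set $\Omega=\{K\in X\colon D(K)\ge D(0)\}$ is compact and convex. As $\hat K\ne0$, its boundary is a connected real analytic surface through $0$. By \eqref{eq:beta}, all starting points in $\partial\Omega$ have the same $h_*$.

By Lemma \ref{lem:gain}, $T_1$ and $T_2$ map $\Omega$ into itself, and the marginal errors tend to zero along every orbit in $\Omega$. So $\Omega\subset\mathcal B$. By \eqref{eq:hstar} and Lemma \ref{lem:hess}, $T_1'$ and $T_2'$ are invertible on $\Omega$. The map $\varphi_0$ is onto $\mathbb R$ if $\lambda$ is real and onto $\mathbb C$ otherwise. The same is true of $\varphi'$ near $\hat K$, and then on all of $\Omega$ by \eqref{eq:koenigs}. Hence $\operatorname{Re}\varphi$ has no critical point in $\Omega$, so it is not constant on $\partial\Omega$. By analyticity, it does not vanish identically on any neighbourhood of $0$ in $\partial\Omega$.
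\end{proof}

\subsection{A coupling with a small eigenvalue}
It remains to prove the lower bound in Theorem \ref{thm:spec}.

\begin{proof}
Let $k$ be a large even integer and $m=k^2/2$. Let $\mathcal H_1=\mathcal H_2$ have a basis indexed by a set $I$ of size $m$, a set $J$ of size $k$ and one further element $o$. Match the $k^2$ vectors $|j,j'\rangle$, $j,j'\in J$, bijectively with the $2m$ vectors $|o,i\rangle$ and $|i,o\rangle$, $i\in I$. On the plane spanned by $|j,j'\rangle$ and its partner, let
\[
C=\begin{pmatrix}1&-\sqrt{\kappa-1}\\-\sqrt{\kappa-1}&\kappa-1\end{pmatrix},
\]
which has eigenvalues $0$ and $\kappa$. Let $C=0$ on $|i,i'\rangle$ for $i,i'\in I$, and $C=\kappa$ on all remaining basis vectors.

Let $U=V$ be diagonal with the values $0$ on $I$, $y$ on $J$ and $-\omega$ on $o$. On each of the planes, $U\oplus V-C$ equals
\[
M=\begin{pmatrix}2y-1&\sqrt{\kappa-1}\\\sqrt{\kappa-1}&1-\kappa-\omega\end{pmatrix}.
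\]
Matched vectors differ in both indices. So the two partial traces of $e^{U\oplus V-C}$ are diagonal and equal, with entries
\begin{align*}
w_I&=m+ke^{y-\kappa}+(e^M)_{22},\\
w_J&=me^{y-\kappa}+k(e^M)_{11}+e^{y-\omega-\kappa},\\
w_o&=m(e^M)_{22}+ke^{y-\omega-\kappa}+e^{-2\omega-\kappa}.
\end{align*}
As $k\to\infty$, locally uniformly in $(y,\omega)$,
\begin{equation}\label{eq:limit}
\frac1m\,(w_J-w_I,\ w_o-w_I)\longrightarrow\big(e^{y-\kappa}-1,\ (e^M)_{22}-1\big).
\end{equation}
Put $\omega_0=\sqrt{\kappa-1}\,e^{\kappa-1/2}-4\kappa$. For $y=\kappa$ we have $g+2b<\omega+4\kappa$ in Lemma \ref{lem:2x2}. That lemma gives $(e^M)_{22}>1$ at $\omega_0$, and $(e^M)_{22}<1$ at some $\omega_1>\omega_0$. Both inequalities persist for $|y-\kappa|\le\delta$ if $\delta>0$ is small.

For large $k$, each component of the left-hand side of \eqref{eq:limit} therefore has opposite signs on the corresponding pair of sides of $[\kappa-\delta,\kappa+\delta]\times[\omega_0,\omega_1]$. By the Poincar\'e--Miranda theorem, $w_I=w_J=w_o$ at some point of this rectangle. With $\theta=(m+k+1)/w_I\le2$, the operator $\theta e^{U\oplus V-C}$ is then the optimal $\hat G$ for maximally mixed marginals. Its eigenvalue on $|o,o\rangle$ is
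\[
\theta e^{-2\omega-\kappa}\le e^{-2\omega_0}\le e^{-(1-1/\kappa)\Lambda_0}.\qedhere
\]
\end{proof}

\appendix

\section{Derivatives of the matrix exponential}

\begin{lemma}[Bounds on the Hessian]\label{lem:hess}
For self-adjoint $H,Z$ and $G=e^H$,
\[
\max\Big\{\tau(G^{1/2}ZG^{1/2}Z),\ \frac{\tau(GZ^2)}{1+\osc(H)}\Big\}\le\hs_H(Z)\le\tau(GZ^2).
\]
Moreover, $\|\mathrm d\exp_H(Z)\|_2\le\|G\|\,\|Z\|_2$.
\end{lemma}

\begin{proof}
Work in an eigenbasis of $H$ with eigenvalues $x_i$. The map
\[
\mathrm d\exp_H(Z)=\int_0^1G^{1-t}ZG^t\,dt
\]
multiplies the entry $Z_{ij}$ by the logarithmic mean $m_{ij}=\int_0^1e^{(1-t)x_i+tx_j}dt$. Thus $\hs_H(Z)=d^{-1}\sum_{i,j}m_{ij}|Z_{ij}|^2$. The logarithmic mean lies between the geometric and the arithmetic mean of $e^{x_i}$ and $e^{x_j}$. It is also at least $\max\{e^{x_i},e^{x_j}\}/(1+|x_i-x_j|)$, because $1-e^{-x}\ge x/(1+x)$ for $x\ge0$. All claims follow.
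\end{proof}

The following theorem is due to Stahl \cite{Sta}. We use it in the form stated in \cite{Ere}.

\begin{thm}[Stahl]\label{thm:stahl}
For self-adjoint matrices $H$ and $Z$ there is a positive measure $\mu$ on $[\lambda_{\min}(Z),\lambda_{\max}(Z)]$ such that $\tau(e^{H+tZ})=\int e^{tx}\,d\mu(x)$ for all real $t$.
\end{thm}

\section{Eigenvalue estimates}

Part (i) of the next lemma is a weighted form of the $\sin\Theta$ theorem of \cite{DK}.

\begin{lemma}[Weight of low levels]\label{lem:tail}
Let $K$ and $C$ be any self-adjoint matrices, $H=K-C$ and $G=e^H$. Let $R$ be a projection commuting with $K$, and let $1\le p\le\infty$.
\begin{enumerate}
\item[(i)] Let $\Pi$ be a spectral projection of $H$. Suppose that the spectrum of $K$ on the range of $R$ and the spectrum of $H$ on the range of $\Pi$ lie in two half-lines at distance $g>0$. Then $\|R\Pi Y\|_p\le\|CY\|_p/g$ for every function $Y$ of $H$.
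\item[(ii)] If $K\le-a$ on the range of $R$ and $b<a$, then
\[
\|RGR\|_p\le\frac{\|G^{1/2}C^2G^{1/2}\|_p}{(a-b)^2}+e^{-b}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
One has
\[
\frac d{dt}\big(e^{tK}R\Pi Ye^{-tH}\big)=(e^{tK}R)\,CY\,(\Pi e^{-tH}).
\]
On one of the half-lines $t\ge0$ and $t\le0$, we have $\|e^{tK}R\|\,\|\Pi e^{-tH}\|\le e^{-g|t|}$. Integrating over that half-line gives (i).

For (ii), let $\Pi=\ind(H\ge-b)$. Then $\|R\Pi^\perp GR\|_p\le e^{-b}$. By (i),
\[
\|R\Pi GR\|_p=\|R\Pi G^{1/2}\|_{2p}^2\le\frac{\|CG^{1/2}\|_{2p}^2}{(a-b)^2}=\frac{\|G^{1/2}C^2G^{1/2}\|_p}{(a-b)^2}.\qedhere
\]
\end{proof}

\begin{lemma}[Two levels]\label{lem:2x2}
Let $M=\left(\begin{smallmatrix}x&b\\b&x-g\end{smallmatrix}\right)$ with $b,g>0$, and let $\mu=\lambda_{\max}(M)$. Then
\[
e^x\le(e^M)_{11}\le e^\mu,\qquad(e^M)_{22}\ge e^\mu\frac{b^2}{(g+2b)^2}.
\]
For fixed $x$ and $b$, $(e^M)_{22}\to0$ as $g\to\infty$.
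\end{lemma}

\begin{proof}
The bounds on $(e^M)_{11}$ follow from Jensen's inequality and $e^M\le e^\mu$. We have $x\le\mu\le x+b$. An eigenvector for $\mu$ is $(1,z)$ with $z=b/(\mu-x+g)$, so $b/(g+b)\le z\le b/g$. Hence
\[
(e^M)_{22}\ge e^\mu\frac{z^2}{1+z^2}\ge e^\mu\frac{b^2}{(g+b)^2+b^2}\ge e^\mu\frac{b^2}{(g+2b)^2}.
\]
The other eigenvalue is at most $x-g$, so $(e^M)_{22}\le e^{x+b}b^2/g^2+e^{x-g}$.
\end{proof}

\end{document}
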